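# A Sharp Convexity Threshold and Optimal Approximation for Network Pricing under Projected Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Optimal Network Pricing (ONP), prices shift a random demand on $n$ routes, and capacities clip it. Li, Ang and Stein state that Gaussian noise makes the expected cost strongly convex. They deduce that the optimum is unique and learnable from $\tilde O(n/\pi_{\min}^4)$ samples, where $\pi_{\min}$ is the least probability that a route is unclipped. We show that their convexity theorem is false, already on their Braess example, and replace it by two sharp results.

First, we bound the curvature of the cost as a function of the *mean flows* by an explicit modulus $\kappa$, for arbitrarily correlated Gaussian noise. A positive modulus rules out spurious interior KKT points, with the demand constraints included. The threshold is exact in all four of its parameters: below it there can be exponentially many local minima, and approximation within some constant factor is NP-hard.

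Second, when each commodity has boundedly many routes, we obtain a guarantee with no condition on $\pi_{\min}$, the network or the noise law. A polynomial-time algorithm achieves twice the global optimum, up to normalized errors $\epsilon$ in cost and demand, from $O(\epsilon^{-2}\log n)$ samples. We prove matching lower bounds for the factor and the sample size.

## 1 Introduction

A network operator who cannot assign users to routes can still influence them through prices. The response is random, and it stops when a route is empty or full. Li, Ang and Stein [1] model it by projecting a price-shifted Gaussian demand onto a capacity box. This gives a performative optimization problem in the sense of [2]. The basic question is whether its global optimum can be found.

**The Strong Convexity Claim.** The main theorem of [1] ("Probabilistic Strong Convexity") asserts that the expected cost $f$ satisfies

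$$\nabla^2 f(p)\succeq\big(\lambda+\pi_{\min}^2\lambda_{\min}(Q)\sigma_{\min}^2(B)\big)I. \tag{1}$$

It concludes that ONP has one KKT point and no spurious local minima. The end-to-end guarantee of [1] rests on this. The proof averages the almost-everywhere Hessians of the sampled costs. The sampled gradients jump at the kinks, however, and these jumps contribute to the Hessian of the expectation.

**Prices versus Mean Flows.** Adding the missing term to (1) would not give uniqueness, because the demand constraints are also nonconvex in the prices. They are linear in the mean flows, so we measure curvature there.

**Contribution and Organization.**

1. **Theory.** After stating the model (§2), we compute the exact Hessian and refute (1) (§3). Theorem 4.2 gives the correct modulus, and Theorem 4.4 shows that its sign is the exact threshold for a benign landscape.
2. **Algorithm.** Theorem 5.1 gives a global guarantee on both sides of the threshold. Its sample size is logarithmic in $n$ and independent of $\pi_{\min}$.
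3. **Limits.** Theorem 5.3 shows that its factor and sample size are optimal.

All proofs are in the Appendix.

**Basic notation.** Routes are indexed by $r,j$ and commodities by $k$. Each route serves one commodity. $A$ and $K$ are the route–edge and commodity–route incidence matrices, $c>0$ is the vector of route capacities, and $\mathcal P=[p_{\min},p_{\max}]$ is the price box. We write $\phi,\Phi$ for the standard normal density and distribution function, and $\mathbb E_N$ for an average over $N$ samples.

### 1.1 Literature Review

**Hidden Convexity.** Using the mean response as the decision variable is an idea of Feng and Shanthikumar [5], developed algorithmically by Chen, He, Hu and Ye [6]. Its standard application is a decision truncated from one side by independent noise. Chen and Gao [7] allow positive dependence. Fatkhullin et al. [8] show that KKT points of hidden convex programs are global optima. In ONP the change of variables does not always produce a convex problem, and our contribution is the exact threshold. For other performative models, [3] gives a sharp convexity threshold and [4] studies the complexity of stable points.

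**Approximation under Congestion.** Convex relaxation followed by independent rounding is well established [9, 10, 12]. For atomic congestion games with affine costs, Paccagnan and Gairing [11] prove that the optimal factor is 2, using partition systems in the style of Feige [13]. Section 5 borrows both techniques. It adds the treatment of continuous prices, nonconvex demand constraints and unknown correlated noise, together with the optimal sample size.

| Work | Response | Noise | Guarantee |
|---|---|---|---|
| [5, 6, 7] | one-sided truncation | independent or positively dependent | convex reformulation |
| [11] | finite strategy lists | none | factor 2, tight |
| [1] | box projection | Gaussian | (1), refuted below |
| §4 | box projection | Gaussian, any correlation | exact threshold |
| §5 | box projection | arbitrary | factor 2 and $\Theta(\epsilon^{-2}\log n)$ samples, both tight |

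## 2 Formulating the Pricing Problem

The congestion cost is

$$C(x)=\tfrac12x^\top Qx-s^\top x,\qquad Q=2A\,\mathrm{Diag}(\omega)A^\top .$$

Here $\omega\ge0$ lists the edge slopes and $-s\ge0$ the free-flow route costs. Thus $Q$ is positive semidefinite and entrywise nonnegative. Let $M=C(c)$.

A price $p$ produces latent demand $y=Bp+\zeta$, flow $x(p)=\Pi_{[0,c]}(y)$ and mean flow $m(p)=\mathbb E\,x(p)$. For $\lambda\ge0$, the problem is

$$f^*=\min_{p\in\mathcal P}\ f(p):=\mathbb E\,C(x(p))+\tfrac\lambda2\|p\|^2\quad\text{s.t.}\quad Km(p)\ge l. \tag{ONP}$$

All instances are assumed feasible. Sections 3 and 4 use only the first assumption below, and Theorem 5.1 uses only the second.

> **(A1) Gaussian demand.** $\zeta\sim\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$, $B$ is invertible, and all $Q_{rr}>0$.

> **(A2) Commodity blocks.** $B_{rj}=0$ when $r,j$ serve different commodities, and each commodity has at most $d$ routes.

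The block structure is part of the model of [1], whose experiments have $d\le3$.

## 3 Exact Derivatives and the Failure of Convexity in Prices

Let $u=Bp+\mu$, $J_r=\mathbf 1\{0<y_r<c_r\}$, $J=\mathrm{Diag}(J_r)$ and $\pi_r=\mathbb EJ_r$. Put $D_\pi=\mathrm{Diag}(\pi_r)$, and let $\pi_{\min}$ be the minimum of $\pi_r$ over all $r$ and $p\in\mathcal P$. Let $\varphi_r$ be the density of $y_r$, and let

$$G_r(v)=\mathbb E[(Qx-s)_r\mid y_r=v]\ge0$$

be the conditional marginal cost of route $r$.

**Lemma 3.1 (Exact Hessian).** *Under (A1),*

$$\nabla^2f=\lambda I+B^\top\big(\mathbb E[JQJ]+\mathrm{Diag}(\Delta_r)\big)B,\qquad \Delta_r=\varphi_r(0)G_r(0)-\varphi_r(c_r)G_r(c_r).$$

The terms $\Delta_r$ are missing in [1]. Wherever they are all nonnegative, (1) holds even with $\pi_{\min}$ in place of $\pi_{\min}^2$, since $JQJ\succeq\lambda_{\min}(Q)J$. The capacity kink, however, contributes negative curvature.

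**Proposition 3.2.** *On the Braess instance of Experiment 1 in [1], which satisfies all hypotheses made there for (1), $f$ is not convex.*

## 4 Optimality and the Sharp Threshold

### 4.1 Mean Flows and KKT Conditions

Under (A1), $m_r$ depends only on $u_r$ and has derivative $\pi_r>0$. So $p\mapsto m(p)$ is a diffeomorphism from $\mathbb R^n$ onto $\prod_r(0,c_r)$. Write $f(p)=F(m(p))$, and let $F_\lambda$ be the part of $F$ that comes from the regularizer. Let $\mathcal M$ be the smallest box containing $m(\mathcal P)$. It equals $m(\mathcal P)$ when $B$ is diagonal.

A feasible $\bar p$ is a *KKT point* if some $\gamma\ge0$ satisfies $\gamma^\top(Km(\bar p)-l)=0$ and

$$\langle\nabla f(\bar p)-B^\top D_\pi K^\top\gamma,\ p-\bar p\rangle\ge0\quad\text{for all }p\in\mathcal P. \tag{2}$$

In the interior of $\mathcal P$, which is the case treated in [1], this is their KKT equation.

**Definition 4.1 (Modulus).** With $D=\mathrm{Diag}(Q_{rr})$, define three parameters.

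- *Route separation:* $\nu=\lambda_{\min}(D^{-1/2}QD^{-1/2})\in[0,1]$.
- *Noise coupling:* $\chi=\max_r\sum_{j\ne r}Q_{rj}|\Sigma_{rj}|/(Q_{rr}\Sigma_{rr})$.
- *Regularizer curvature:* $\beta$ is the largest real number with $\nabla^2F_\lambda\succeq\beta D$ on $\mathcal M$. Formula (5) gives this Hessian explicitly.

For $t=2\Phi(a)-1\in(0,1)$, let $V(t)=1-2a\phi(a)/t$. This is the variance of a standard normal variable conditioned on $(-a,a)$. Set

$$\boxed{\ \kappa(t,\nu,\chi,\beta)=\nu+\beta-\Big(1-\frac{V(t)}t\Big)-\chi\,\frac{1-V(t)}t-\min\{\chi,1-\nu\}\,\frac{1-t}t.\ }$$

The first subtracted term is due to clipping and the other two to correlation. All three vanish as $t\to1$. By Lemma 7.1, $\kappa$ is nondecreasing in $t,\nu,\beta$ and nonincreasing in $\chi$.

### 4.2 Global Optimality

**Theorem 4.2 (Strong Convexity in Mean Flows).** *Assume (A1) and let $\kappa=\kappa(\pi_{\min},\nu,\chi,\beta)$. Then*

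$$\nabla^2F\succeq\kappa D\quad\text{on }\mathcal M .$$

*Let $\bar p$ be a KKT point or a local minimizer of (ONP). Suppose that $\bar p$ is interior to $\mathcal P$ or that $B$ is diagonal.*

*(i) If $\kappa>0$, then $\bar p$ is the unique global minimizer, and every feasible $p$ satisfies*

$$f(p)-f^*\ge\tfrac12\,\kappa\,\pi_{\min}^2\,\sigma_{\min}^2(B)\,\big(\min_rQ_{rr}\big)\,\|p-\bar p\|^2 .$$

*(ii) If $-1<\kappa\le0$, then $f(\bar p)\le\frac{1-\kappa}{1+\kappa}f^*$.*

The next result bounds $\beta$ in terms of the data. It also gives a criterion that allows singular $Q$ and arbitrarily small $\pi_{\min}$.

**Proposition 4.3 (Regularizer).** *Assume (A1).*

*(i) Let $w=(BB^\top)^{-1}(u-\mu)$. If $\|B\|^4w_r^2(1-\pi_{\min})\le\pi_{\min}\Sigma_{rr}$ on $\mathcal M$ for all $r$, then $\beta\ge0$.*

*(ii) Let $B$ be diagonal with negative entries, $p_{\min}\ge0$ and $\mu\le c$. Put $\Lambda=\max_rB_{rr}^2Q_{rr}$. Then $\beta\ge\lambda/(2\Lambda)$. If also $\lambda\ge(1+\chi)\Lambda$, then $\nabla^2F\succeq Q+D/100$ on $\mathcal M$ and the KKT point is unique.*

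### 4.3 Sharpness

**Theorem 4.4 (Exact Threshold).** *Fix $t\in(0,1)$, $\nu_0\in[0,1)$ and $\chi_0,\beta_0\ge0$, and let $\kappa_0=\kappa(t,\nu_0,\chi_0,\beta_0)$. Let $\mathcal I$ be the class of instances satisfying (A1) with diagonal $B$ and*

$$\pi_{\min}\ge t,\qquad\nu\ge\nu_0,\qquad\chi\le\chi_0,\qquad\beta>\beta_0 .$$

*(i) If $\kappa_0\ge0$, every instance in $\mathcal I$ is a strongly convex program in $m$ over a polytope, and has exactly one KKT point.*

*(ii) If $\kappa_0<0$, then $\mathcal I$ contains arbitrarily large instances with at least $2^{n/6}$ strict local minimizers, not all global, and with an interior KKT point that is not a local minimizer. For some $\epsilon_0>0$, it is NP-hard to approximate $f^*$ on $\mathcal I$ within a factor $1+\epsilon_0$.*

*The instances in (ii) have $B=-I$, $\lambda>0$, $p_{\min}=0$ and $\mu\le c$. If $\chi_0=0$, one can take $\Sigma=I$.*

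Part (ii) refutes the landscape conclusions of [1] as well.

For example, take independent noise and $\lambda>0$ in the setting of Proposition 4.3(ii). The parameters $(\pi_{\min},\nu)$ then guarantee uniqueness exactly when $\nu\ge1-V(\pi_{\min})/\pi_{\min}$. The right side is about $0.715$, $0.308$ and $0.066$ at $\pi_{\min}=0.5$, $0.9$ and $0.99$.

## 5 Algorithm and Sample Complexity

A network with more routes than edges has $\nu=0$, so with weak regularization it lies below the threshold. We therefore want a guarantee that needs no curvature. As in [1], the platform knows the deterministic data and receives independent samples $\zeta^1,\dots,\zeta^N$.

Call $p\in\mathcal P$ a *$(\rho,\epsilon)$-solution* if

$$Km(p)\ge l-\epsilon Kc\qquad\text{and}\qquad f(p)\le\rho f^*+\epsilon M .$$

Let $f_N$ be $f$ with $\mathbb E_N$ in place of $\mathbb E$. Under (A2), the flow $x_k$ of commodity $k$ depends only on its own prices $p_k$. Put

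$$h_k(p_k)=\mathbb E_N\big[\tfrac12x_k^\top Q_{kk}x_k-s_k^\top x_k\big]+\tfrac\lambda2\|p_k\|^2 .$$

> **Algorithm 1 (Cell Rounding).** Set $\tau=1/\lceil7/\epsilon\rceil$.
>
> 1. For each route $r$, split $\mathbb R$ into $1/\tau$ closed intervals, on each of which the continuous nondecreasing function $v\mapsto\mathbb E_N\Pi_{[0,c_r]}(v+\zeta_r)$ varies by $\tau c_r$.
> 2. A *cell* of commodity $k$ is the set of $p_k$ in its price box for which each $(Bp)_r$, $r\in k$, lies in a prescribed interval. Take the least-norm point of every nonempty cell. Keep it as a *candidate* if $\sum_{r\in k}\mathbb E_Nx_r\ge l_k-2\tau(Kc)_k$.
> 3. Over probability vectors $\theta_k$ on the candidates of each commodity, minimize the convex quadratic
> $$\Psi(\theta)=\tfrac12\mathbb E_N[\bar x^\top Q\bar x]+\sum_k\mathbb E_{p_k\sim\theta_k}h_k(p_k),$$
> where $\bar x_k=\mathbb E_{p_k\sim\theta_k}x_k(p_k)$ in each sample.
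> 4. Regard the $p_k\sim\theta_k$ as independent. Fix them one at a time, each to a candidate minimizing the conditional expectation of $f_N$. Output the result $\hat p$.

**Theorem 5.1 (End-to-End Guarantee).** *Assume (A2), let $\zeta$ have any distribution, and let $\epsilon,\delta\in(0,1)$. With*

$$N=O\big(\epsilon^{-2}\ln(2n/\delta)\big)$$

*samples, where the constant is absolute, Algorithm 1 returns a $(2,\epsilon)$-solution with probability at least $1-\delta$. On the same event,*

$$f(\hat p)\le f^*+\|Kc\|_\infty\sqrt{\|\omega\|_1f^*}+\epsilon M. \tag{3}$$

*The running time is polynomial in $(8/\epsilon)^d$ and the size of the input, including the samples.*

By (3), the multiplicative factor tends to 1 as $f^*$ grows on a fixed network whose commodities have bounded capacity. Above the threshold, independent noise allows factor 1 outright.

**Corollary 5.2.** *In the setting of Proposition 4.3(ii), let $\lambda>0$ and let $\Sigma$ be diagonal. Suppose that $t=\pi_{\min}-\epsilon>0$ satisfies $\nu\ge1-V(t)/t$. Then $O(\epsilon^{-2}\ln(2n/\delta))$ samples and one strongly convex program give a $(1,\epsilon)$-solution with probability at least $1-\delta$.*

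**Theorem 5.3 (Matching Lower Bounds).** *Both statements hold even for $B=-I$, $\lambda>0$ and independent Gaussian noise.*

*(i) For every $\rho\in[1,2)$ there are $d$ and $\epsilon>0$ for which computing a $(\rho,\epsilon)$-solution under (A2) is NP-hard, even if the noise law is known.*

*(ii) Let $\epsilon\le1/16$. Any procedure that returns a $(2,\epsilon)$-solution with probability at least $2/3$ on all $n$-route instances with $d=1$ needs $N\ge\ln(1+4n/9)/(64\epsilon^2)$ samples.*

## 6 Conclusion

Gaussian noise makes ONP smooth, but it need not make it convex. The sign of $\kappa$ decides whether the parameters guarantee a benign landscape. Without that guarantee, a factor of 2 is still attainable from logarithmically many samples, and no smaller factor holds for all $d$ unless NP-hard problems are efficiently solvable.

**Future works.** For non-diagonal $B$, Theorem 4.2 does not cover KKT points on the boundary of $\mathcal P$. The hard instances with $\chi_0>0$ use general covariances, so the special form $\sigma^2(I+\rho AA^\top)$ of [1] may admit a better threshold. The best factor for a fixed small $d$ is also open.

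## 7 Appendix

### 7.1 Proof of Lemma 3.1

Let $\xi=\zeta-\mu$, $\sigma_r^2=\Sigma_{rr}$ and $g(u)=\mathbb E\,C(\Pi_{[0,c]}(u+\xi))$. This is the Gaussian convolution of a bounded Lipschitz function. So $g$ is smooth, and $\partial_rg=\mathbb E[J_r(Qx-s)_r]$.

For $j\ne r$, the gate $J_r$ does not depend on $u_j$, and hence $\partial_j\partial_rg=Q_{rj}\mathbb E[J_rJ_j]$. For the diagonal, write

$$\partial_rg=\int_{-u_r}^{c_r-u_r}\Big(Q_{rr}(u_r+v)-s_r+\sum_{j\ne r}Q_{rj}\mathbb E[x_j\mid\xi_r=v]\Big)\frac{\phi(v/\sigma_r)}{\sigma_r}\,dv .$$

The conditional expectations do not depend on $u_r$, so Leibniz's rule gives $\partial_r^2g=Q_{rr}\pi_r+\Delta_r$. Finally, $f(p)=g(Bp+\mu)+\frac\lambda2\|p\|^2$. ∎

### 7.2 Proof of Proposition 3.2

The instance has

$$C(x)=(x_1+x_2)^2+(x_2+x_3)^2+x_1+x_3,$$

with $c=\mathbf 1$, $B=-2I$, $\mu=10\cdot\mathbf 1$, $\lambda=10^{-3}$, $\mathcal P=[0,10]^3$ and $\Sigma_{rr}<0.003$. Since $C\le10$, we have $f(0)\le10$.

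At $p=4.75\cdot\mathbf 1$, symmetry gives $m=\frac12\mathbf 1$. Projection is 1-Lipschitz, so $\mathrm{Var}\,x_r<0.003$. Therefore $f\le3+8(0.003)+0.034<3.1$.

At the midpoint $p=2.375\cdot\mathbf 1$ we have $u=5.25\cdot\mathbf 1$. Chebyshev's inequality gives $x=\mathbf 1$ with probability above $0.99$. Hence $f>9.9>(10+3.1)/2$. ∎

### 7.3 Proof of Theorem 4.2

**Lemma 7.1.** *A standard normal variable $Z$ conditioned on a bounded interval of probability $t$ has variance at least $V(t)$. Moreover $V\le1$, and $V(t)$ and $V(t)/t$ are increasing.*

*Proof.* The interval is $(\Phi^{-1}(w),\Phi^{-1}(w+t))$ for some $w\in(0,1-t)$. With $H=\phi\circ\Phi^{-1}$, the conditional variance is

$$\iint_{0<v<v'<1}\Big(\int_{tv}^{tv'}\frac{dz}{H(w+z)}\Big)^2dv\,dv' .$$

The function $H$ is positive and concave, because $H'=-\Phi^{-1}$. So $1/H$ is convex, and the variance is convex in $w$. It is also invariant under $w\mapsto1-t-w$, so the centered interval minimizes it.

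Let $a(\cdot)$ be the quantile function of $|Z|$. It is convex with $a(0)=0$, and $V(t)=\int_0^1a(tv)^2dv$. Thus $V(t)/t^2$ is nondecreasing. The bound $V\le1$ is clear from the definition. ∎

**Step 0 (Change of variables).** For a smooth function $h$ of $u$, the chain rule gives

$$D_\pi(\nabla_m^2h)D_\pi=\nabla_u^2h-\mathrm{Diag}\big(\partial_{u_r}h\cdot\pi_r'/\pi_r\big),\qquad\pi_r'=\varphi_r(0)-\varphi_r(c_r).$$

Let $\bar G_r$ and $\bar y_r$ be the means of $G_r(y_r)$ and $y_r$ given $J_r=1$. Since $\partial_rg=\pi_r\bar G_r$, §7.1 yields

$$\begin{gathered}D_\pi\nabla^2(F-F_\lambda)D_\pi=\mathbb E[JQJ]-\mathrm{Diag}(e_r),\\ e_r=\varphi_r(0)\big(\bar G_r-G_r(0)\big)+\varphi_r(c_r)\big(G_r(c_r)-\bar G_r\big).\end{gathered} \tag{4}$$

Likewise, with $w=(BB^\top)^{-1}(u-\mu)$,

$$D_\pi\nabla^2F_\lambda D_\pi=\lambda\big[(BB^\top)^{-1}-\mathrm{Diag}(w_r\pi_r'/\pi_r)\big]. \tag{5}$$

**Step 1 (Kink terms).** Each $y_j$ equals $(\Sigma_{rj}/\Sigma_{rr})y_r$ plus a variable independent of $y_r$. Projection is 1-Lipschitz, so $G_r$ is $(1+\chi)Q_{rr}$-Lipschitz. Therefore

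$$e_r\le(1+\chi)Q_{rr}\big[\varphi_r(0)\bar y_r+\varphi_r(c_r)(c_r-\bar y_r)\big].$$

Using $\varphi_r'(v)=-(v-u_r)\varphi_r(v)/\sigma_r^2$, the bracket equals

$$\int_0^{c_r}\big((v-\bar y_r)\varphi_r(v)\big)'dv=\pi_r\Big(1-\frac{\mathrm{Var}(y_r\mid J_r=1)}{\sigma_r^2}\Big).$$

Lemma 7.1 now gives

$$e_r\le(1+\chi)Q_{rr}\,\pi_r\big(1-V(\pi_r)\big). \tag{6}$$

**Step 2 (Gate covariance).** Let $\Gamma$ be the covariance matrix of $(J_r)$, so that $\mathbb E[JQJ]=D_\pi QD_\pi+Q\odot\Gamma$. Put $E=\mathrm{Diag}(Q_{rr}\pi_r(1-\pi_r))$. Since $Q-\nu D\succeq0$, the Schur product theorem gives $Q\odot\Gamma\succeq\nu E$.

Gebelein's inequality [14] states that square-integrable functions of two jointly Gaussian variables with correlation $\varrho$ have correlation at most $|\varrho|$ in absolute value. For a vector $z$, put $\tilde z_r=|z_r|\sqrt{\Gamma_{rr}}/\sigma_r$. Then

$$\Big|\sum_{r\ne j}Q_{rj}\Gamma_{rj}z_rz_j\Big|\le\sum_{r\ne j}Q_{rj}|\Sigma_{rj}|\tilde z_r\tilde z_j\le\sum_r\tilde z_r^2\sum_{j\ne r}Q_{rj}|\Sigma_{rj}|\le\chi\,z^\top Ez .$$

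So also $Q\odot\Gamma\succeq(1-\chi)E$. Together, $Q\odot\Gamma\succeq(1-q)E$ with $q=\min\{\chi,1-\nu\}$.

**Step 3 (Curvature).** Combining (4), (6) and Step 2,

$$\nabla^2F\succeq(\nu+\beta)D+\mathrm{Diag}\Big(Q_{rr}\frac{(1-q)(1-\pi_r)-(1+\chi)(1-V(\pi_r))}{\pi_r}\Big).$$

The right side is $\mathrm{Diag}(Q_{rr}\,\kappa(\pi_r,\nu,\chi,\beta))$. Each $\pi_r$ depends on $m_r$ alone, so $\pi_r\ge\pi_{\min}$ on all of $\mathcal M$. Monotonicity of $\kappa$ gives $\nabla^2F\succeq\kappa D$.

**Step 4 (KKT points).** Let $\bar m=m(\bar p)$. Since $\nabla f=B^\top D_\pi\nabla F$, condition (2) at an interior point says $\nabla F(\bar m)=K^\top\gamma$. For diagonal $B$, it separates by coordinate and is equivalent to

$$\langle\nabla F(\bar m)-K^\top\gamma,\ m-\bar m\rangle\ge0\quad\text{for all }m\in\mathcal M .$$

In both cases the constraints near $\bar m$ are linear in $m$, so local minimizers are KKT points. In both cases, for feasible $p$ and $m=m(p)$, we also have $\langle\nabla F(\bar m),m-\bar m\rangle\ge\gamma^\top(Km-l)\ge0$. Hence

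$$f(p)\ge f(\bar p)+\tfrac\kappa2(m-\bar m)^\top D(m-\bar m). \tag{7}$$

Part (i) follows from $|m_r-\bar m_r|\ge\pi_{\min}|(B(p-\bar p))_r|$.

For (ii), take $p$ optimal. Nonnegativity and Jensen's inequality give

$$(m-\bar m)^\top D(m-\bar m)\le m^\top Dm+\bar m^\top D\bar m\le2f^*+2f(\bar p).$$

So (7) yields $(1+\kappa)f(\bar p)\le(1-\kappa)f^*$. ∎

### 7.4 Proof of Proposition 4.3

**Part (i).** We have $\pi_r'=\mathrm{Cov}(\xi_r,J_r)/\sigma_r^2$. By Cauchy–Schwarz, $(\pi_r'/\pi_r)^2\le(1-\pi_{\min})/(\pi_{\min}\sigma_r^2)$. Thus $|w_r\pi_r'/\pi_r|\le\|B\|^{-2}$, and the matrix (5) is positive semidefinite.

**Part (ii).** Here $u\le\mu\le c$ on $\mathcal M$. The matrix (5) is diagonal, with entries

$$\lambda B_{rr}^{-2}\big(1+(\mu_r-u_r)\pi_r'/\pi_r\big).$$

If $u_r\le c_r/2$, then $\pi_r'\ge0$. Otherwise $[2u_r-c_r,c_r]\subset[0,c_r]$, and $\varphi_r\ge\varphi_r(c_r)$ on this interval. In that case

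$$\pi_r\ge2(c_r-u_r)\varphi_r(c_r)\ge-2(\mu_r-u_r)\pi_r' .$$

So every entry is at least $\lambda/(2B_{rr}^2)$, which gives the bound on $\beta$.

Next, $t(1-V(t))=2a\phi(a)\le2\phi(1)<0.49$. If $\lambda\ge(1+\chi)\Lambda$, then (4), (6) and $Q\odot\Gamma\succeq0$ give $D_\pi\nabla^2FD_\pi\succeq D_\pi QD_\pi+D/100$. The Hessian bound follows from $\pi_r\le1$, and uniqueness follows from Step 4 above. ∎

### 7.5 Proof of Theorem 4.4

In (i), monotonicity and $\beta>\beta_0$ give $\kappa>0$. A global minimizer exists by compactness, so Theorem 4.2 and its Step 4 prove the claim.

For (ii), note first that any route–edge incidence pattern can be realized in a simple strongly connected graph. Take the listed edges as vertex-disjoint arcs and give each commodity a new origin and destination. Thread each route through its arcs by private zero-cost paths. Finally, add a hub joined to every vertex in both directions by zero-cost arcs. As in [1], the route set is part of the input.

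**Step 0 (Parameters).** By continuity, choose rational $a>0$, $\nu_1\in(\nu_0,1)$, $\chi_1\in[0,\chi_0]$ and $\lambda>0$ such that

$$t_1:=2\Phi(a)-1>t,\qquad\beta_1:=\lambda/t_1^2>\beta_0,\qquad\kappa_1:=\kappa(t_1,\nu_1,\chi_1,\beta_1)<0 .$$

Put $q=\min\{\chi_1,1-\nu_1\}$ and $b=1-\nu_1-q\ge0$, and fix a rational $q_0\in(0,t_1^2]$. We will choose a large integer $L$, then a small rational $\eta>0$, then a small rational $\delta>0$. None depends on the size of the instance.

**Step 1 (One unit).** A unit has three routes $+,-,0$, with the following data.

- The capacities are $2a,2a,2L^2$.
- The noise standard deviations are $1,1,L$, and all pairwise correlations equal $\varrho=1-1/L$.
- $Q_{++}=Q_{--}=1$, $Q_{00}=q_0$, $Q_{+-}=q$, $Q_{\pm0}=(\chi_1-q)/L$, and $s=-\mathbf 1$.
- $B=-I$, $\mu_r=c_r/2+\delta$ and $p_r\in[0,2\delta]$, so that $|u_r-c_r/2|\le\delta$.
- There are two commodities, with demands $m_++m_-\ge2a$ and $m_0\ge L^2$.

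By symmetry, $m_\pm$ ranges over an interval $[a-\bar z,a+\bar z]$, where $\bar z\to0$ as $\delta\to0$.

Let $\psi(z)$ be the objective of an isolated unit at $m=(a+z,a-z,L^2)$. It is smooth and even. The corresponding prices have the form $(\delta-v,\delta+v,\delta)$, where $v$ depends only on $z$. So $\psi$ depends on $\delta$ only through an additive constant.

At $z=0$ all $\pi_r'$ vanish, and (4) and (5) give

$$\tfrac12t_1^2\,\psi''(0)=t_1+\lambda-q\,\mathbb E[J_+J_-]-\phi(a)\big(G_+(2a)-G_+(0)\big).$$

Let $L\to\infty$, so that $\mathbb E[J_+J_-]\to t_1$. Given $y_+=v\in\{0,2a\}$, the conditional mean of $x_-$ tends to $v$. That of $x_0/L-L=\Pi_{[-L,L]}(\xi_0/L)$ tends to $v-a$. Hence $G_+(2a)-G_+(0)\to2a(1+\chi_1)$, and

$$\tfrac12\psi''(0)\to\beta_1+\frac{1-q-(1+\chi_1)(1-V(t_1))}{t_1}=\kappa_1+b .$$

For large $L$ we therefore have $\alpha:=b-\frac12\psi''(0)>0$. We require $6\eta\le\alpha$.

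**Step 2 (The network).** Take a cubic graph with $h$ vertices. For each vertex $k$ create two units $k,k'$, so that $n=6h$. Different units have independent noise. For each sign, put the entry $b$ in $Q$ between $(k,\pm)$ and $(k',\pm)$. For each graph edge $jk$ and each sign, add the entry $\eta$ between $(j,\pm)$ and $(k,\pm)$.

The off-diagonal row sums of $Q$ are at most $1-\nu_1+3\eta+\chi_1/L$ on routes $\pm$, and at most $2\chi_1/L$ on routes $0$. For large $L$ and small $\eta$, they are at most $(1-\nu_0)Q_{rr}$. Diagonal dominance then gives $\nu\ge\nu_0$.

To realize $Q$ and $s$, give each pair of routes a shared edge of slope $Q_{rj}/2$. Give each route a private edge of slope $\frac12(Q_{rr}-\sum_{j\ne r}Q_{rj})$ and free-flow cost 1.

The ratio defining $\chi$ equals $\varrho\chi_1$ on routes $\pm$ and is at most $2\chi_1/(q_0L^2)$ on routes $0$. So $\chi\le\chi_0$ for large $L$. If $L\ge a$, then as $\delta\to0$ we have $\pi_{\min}\to t_1$. By (5) and $q_0\le t_1^2$, also $\beta\to\beta_1$. Thus the instance belongs to $\mathcal I$ for small $\delta$.

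**Step 3 (Demands bind).** The derivative of the objective in $u_r$ is at least $\pi_r-2\lambda\delta$, which is positive for small $\delta$. In every unit, lower $m_-$ to $2a-m_+$ and $m_0$ to $L^2$. This is a continuous retraction of the feasible set onto the face where all demands bind, and it strictly lowers the cost of every point outside that face. So strict local minimizers and global minimizers on the face are such for the whole problem.

Parametrize the face by $m_{i,\pm}=a\pm\bar z\theta_i$, with $\theta\in[-1,1]^{2h}$. By independence of the units, the cost there is

$$C_\delta h+\bar z^2T(\theta)+\sum_iR(\bar z\theta_i),$$

where

$$T(\theta)=\sum_k\big[-\alpha(\theta_k^2+\theta_{k'}^2)+b(\theta_k+\theta_{k'})^2\big]+2\eta\sum_{\text{edges }jk}\theta_j\theta_k .$$

Here $C_\delta$ does not depend on the graph. The function $R$ is the Taylor remainder of $\psi$, with $R(z)=O(z^4)$ and $R'(z)=O(|z|^3)$.

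**Step 4 (Landscape).** Call $\theta$ a *cut vector* if $\theta_k=-\theta_{k'}\in\{\pm1\}$ for all $k$. At a cut vector,

$$T=(3\eta-2\alpha)h-4\eta\,\mathrm{cut}(\theta)<0,\qquad\theta_i\,\partial_iT\le-2\alpha+6\eta\le-\alpha\ \text{ for all }i .$$

For small $\delta$, all $2^h$ cut vectors are therefore strict local minimizers. Some cut has at least $3h/4$ edges, so the empty cut is not globally optimal.

At $\theta=0$ the price is interior and all demands bind. The partial derivatives of $F$ are positive, and by symmetry they agree on routes $+$ and $-$ of each unit. So this is a KKT point. It is not a local minimizer, since $T$ is negative along every cut vector.

**Step 5 (Hardness).** Given any $\theta$, replace each $(\theta_k,\theta_{k'})$ by $(\mathrm{sgn}\,\theta_k,-\mathrm{sgn}\,\theta_k)$, with $\mathrm{sgn}\,0=1$. The first sum in $T$ drops by at least $\alpha\sum_k(1-|\theta_k|)$. The second rises by at most $6\eta\sum_k(1-|\theta_k|)$. So a cut vector minimizes $T$, and

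$$f^*=\big(C_\delta+(3\eta-2\alpha)\bar z^2\big)h-4\eta\bar z^2\,\mathrm{maxcut}+O(h\bar z^4).$$

By [15], there are constants $\gamma_1<\gamma_2$ for which it is NP-hard to distinguish cubic graphs with $\mathrm{maxcut}\le\gamma_1h$ from those with $\mathrm{maxcut}\ge\gamma_2h$. For small fixed $\delta$, the resulting ranges of $f^*$ are $\Omega(h)$ apart, while $0<f^*=O(h)$. This gives $\epsilon_0$.

Finally, if $\chi_0=0$, then $Q_{+-}=Q_{\pm0}=0$. The routes $0$ can be deleted, and the correlations do not affect the cost. We may then take $\Sigma=I$. ∎

### 7.6 Proof of Theorem 5.1

Let $S(p)=\frac12\sum_k\mathbb E[x_k^\top Q_{kk}x_k]$, and let $S_N$ be its empirical version. Since $C$ has nonnegative coefficients, we have $S\le f$ and the following fact.

> $(\ast)$ If two random flows in $[0,c]$ have first moments within $\tau c_r$ and second moments within $\tau c_rc_j$, then their values of $\mathbb E\,C$, and of $S$, differ by at most $\tau M$. If $\mathbb E|x_r-x_r'|\le\tau c_r$ for all $r$, this hypothesis holds with $2\tau$.

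**Step 1 (Concentration).** By [16], there are absolute constants $C_0,c_0>0$ with the following property. For every law on $\mathbb R^2$, the empirical distribution function deviates from the true one by more than $\tau$ in supremum norm with probability at most $C_0e^{-c_0N\tau^2}$.

Apply this to $-(\zeta_r,\zeta_j)$ for all $n^2$ pairs, including $r=j$. For the stated $N$, all deviations are at most $\tau$ with probability at least $1-\delta$. We work on this event. Since

$$x_r(p)=\int_0^{c_r}\mathbf 1\{\zeta_r\ge v-(Bp)_r\}\,dv,$$

Fubini's theorem gives the hypothesis of $(\ast)$ for all $p$ at once. Thus $|f_N-f|\le\tau M$, $|S_N-S|\le\tau M$ and $|\mathbb E_Nx_r-m_r|\le\tau c_r$. In particular, every combination of candidates satisfies $Km\ge l-3\tau Kc$.

**Step 2 (Cells).** Let $p^*$ be optimal, and let $p_k'$ be the least-norm point of a cell containing $p_k^*$. By monotonicity, $x_r(p')-x_r(p^*)$ has the same weak sign in every sample. So $\mathbb E_N|x_r(p')-x_r(p^*)|\le\tau c_r$. With Step 1, this shows that every $p_k'$ is a candidate. Since $\|p'\|\le\|p^*\|$, fact $(\ast)$ gives

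$$f_N(p')+S_N(p')\le f_N(p^*)+S_N(p^*)+4\tau M\le f^*+S(p^*)+6\tau M .$$

**Step 3 (Rounding).** At the point masses on $p'$, the value of $\Psi$ is $f_N(p')+S_N(p')$. Under independent draws from any $\theta$, the mean of $f_N$ is

$$\Psi(\theta)-\tfrac12\sum_k\mathbb E_N[\bar x_k^\top Q_{kk}\bar x_k]\le\Psi(\theta).$$

The last step of the algorithm never increases this mean. Hence

$$f(\hat p)\le\min\Psi+\tau M\le f^*+S(p^*)+7\tau M\le2f^*+\epsilon M .$$

**Step 4 (Proof of (3)).** Let $X_{ek}\le\|Kc\|_\infty$ be the load of commodity $k$ on edge $e$ at $p^*$, and let $X_e=\sum_kX_{ek}$. Since $\sum_e\omega_e\mathbb EX_e^2\le f^*$, Cauchy–Schwarz gives

$$S(p^*)=\sum_{e,k}\omega_e\mathbb EX_{ek}^2\le\|Kc\|_\infty\sum_e\omega_e\mathbb EX_e\le\|Kc\|_\infty\sqrt{\|\omega\|_1f^*}.$$

**Step 5 (Running time).** The functions that define the intervals are piecewise linear with at most $2N$ breakpoints. Each commodity has at most $(8/\epsilon)^d$ cells. The least-norm problems and the minimization of $\Psi$ are convex quadratic programs, which can be solved exactly in polynomial time for rational data [17]. The conditional expectations are explicit sums over pairs of candidates. Real samples may first be rounded to multiples of $\tau c_r$, which by $(\ast)$ changes only the constants. ∎

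### 7.7 Proof of Corollary 5.2

Let $\tau=\epsilon/4$. Fit independent normal laws using the sample variances and the sample means, the latter capped at $c_r$. By Gaussian and chi-square tail bounds and Pinsker's inequality, the stated number of samples puts every fitted marginal within total variation $\tau$ of the truth, with probability at least $1-\delta$.

Couple the two models coordinatewise. At every price, $\pi_r$ changes by at most $\tau$ and $m_r$ by at most $\tau c_r$. By $(\ast)$, $f$ changes by at most $2\tau M$.

Give the fitted instance the demand $l-\tau Kc$, so that $p^*$ is feasible for it. By Theorem 4.2 and Proposition 4.3(ii), it is strongly convex in its mean flows. Its minimizer has true cost at most $f^*+4\tau M$ and satisfies $Km\ge l-2\tau Kc$. ∎

### 7.8 Proof of Theorem 5.3

**Part (i): Approximation factor.** Fix $\eta\in(0,2-\rho)$. A Label Cover instance is a simple bipartite graph $(U,W,E)$ without isolated vertices, with a map $g_{kw}:[d]\to[d]$ on each edge. A labeling satisfies $kw$ if $g_{kw}$ sends the label of $k$ to that of $w$. By [18, 19], for some $d=d(\eta)$ it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than $\eta|E|$ edges.

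*Construction.* Create a commodity for each $k\in U$, with unit-capacity routes $(k,a)$ for $a\in[d]$. Let $w\in W$ have neighborhood $N(w)$ of size $h_w$. For every map $\vartheta:[d]\to N(w)$, create an edge of slope $h_w^{1-d}$. Route $(k,a)$ uses it exactly when $k\in N(w)$ and $\vartheta(g_{kw}(a))=k$. Take $s=0$. Counting maps gives, for $k\ne k'$,

$$\tfrac12Q_{(k,a),(k,a)}=\deg k,\qquad\tfrac12Q_{(k,a),(k',a')}=\sum_{w\sim k,k'}\frac{\mathbf 1\{g_{kw}(a)\ne g_{k'w}(a')\}}{h_w}.$$

Entries within a commodity are at most the diagonal entry, so $M\le2d^2|E|$.

For a labeling $\mathbf a$ of $U$, let $q_{wb}$ be the fraction of $k\in N(w)$ with $g_{kw}(a_k)=b$. The 0–1 flow that selects $\mathbf a$ costs $|E|+X(\mathbf a)$, where the cross terms sum to

$$X(\mathbf a)=\sum_wh_w\Big(1-\sum_bq_{wb}^2\Big)\ge|E|-\sum_wh_w\max_bq_{wb}.$$

In the satisfiable case some labeling has $X=0$. In the other case every labeling has $X\ge(1-\eta)|E|$.

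For small rational $\epsilon$ and $R=\epsilon^{-2}$, set

$$\Sigma=RI,\quad\mu=(1+R)\mathbf 1,\quad\mathcal P=[0,1+2R]^n,\quad l_k=1-\epsilon,\quad\lambda=\frac{\epsilon}{d(1+2R)^2}.$$

The regularizer is at most $\epsilon|E|$. By Chebyshev's inequality, the lowest price gives $x_r=1$ and the highest gives $x_r=0$, each with probability at least $1-\epsilon$. So the instance is feasible.

*Satisfiable case.* Fact $(\ast)$ gives $f^*\le(1+5d^2\epsilon)|E|$. A $(\rho,\epsilon)$-solution therefore costs at most $(\rho+12d^2\epsilon)|E|$.

*Other case.* Suppose $Km\ge l-\epsilon Kc$. Then $\sum_am_{k,a}\ge t:=1-(d+1)\epsilon$ for every $k$. Also $\mathbb Ex_r^2\ge m_r-\pi_r\ge m_r-\epsilon$. Draw the labels $a_k$ independently, with probabilities proportional to $m_{k,a}$. Dropping the cross terms within commodities and using independence of the noise,

$$f(p)\ge(t-d\epsilon)|E|+t^2\,\mathbb EX(\mathbf a)\ge\big(t-d\epsilon+t^2(1-\eta)\big)|E| .$$

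As $\epsilon\to0$, the last coefficient tends to $2-\eta>\rho$. So for small fixed $\epsilon$, the cost of a $(\rho,\epsilon)$-solution separates the two cases by $\Omega(|E|)$. That cost can be evaluated to this accuracy in polynomial time, from one-dimensional Gaussian integrals.

**Part (ii): Sample size.** Take $n$ disjoint routes, each its own commodity, with

$$Q=\Sigma=I,\quad s=0,\quad c=\mathbf 1,\quad l=\tfrac12\mathbf 1,\quad\mathcal P=[-1,1]^n,\quad\lambda=6M/\epsilon^2 .$$

Under hypothesis $H_0$, let $\mu=\frac12\mathbf 1$. Under $H_r$, lower $\mu_r$ by $8\epsilon$. All these instances are feasible.

Under $H_0$ the price $0$ is feasible, so $f^*\le M$. Every $(2,\epsilon)$-solution then has $\frac\lambda2\|p\|^2\le3M$, that is, $\|p\|\le\epsilon$.

Under $H_r$, a price with $\|p\|\le\epsilon$ has $u_r\le\frac12-7\epsilon$. Since $\pi_r\ge\Phi(1)-\Phi(0)>\frac13$ for $u_r\in[0,1]$, this gives $m_r<\frac12-\epsilon$. Such a price is not a $(2,\epsilon)$-solution.

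The event $\|\hat p\|\le\epsilon$ thus has probability at least $2/3$ under $H_0$, and at most $1/3$ under the uniform mixture of the $H_r$. The two sample laws are at total variation distance at least $1/3$, so the chi-square divergence of the mixture from $H_0$ is at least $4/9$.

Under $H_0$, the $n$ likelihood ratios are independent, with mean 1 and second moment $e^{64N\epsilon^2}$. The divergence therefore equals $(e^{64N\epsilon^2}-1)/n$, and the bound on $N$ follows. ∎
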